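# EXACT WORST-CASE TAIL ASYMPTOTICS OF THE EMPIRICAL PROCESS FOR INDEPENDENT NONIDENTICALLY DISTRIBUTED RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Let $D$ be $N^{1/2}$ times the largest difference between the empirical and the averaged distribution of $N$ independent vectors in $\mathbb R^k$, taken over lower orthants ($d=k\ge2$) or over intervals ($d=2k$). For fixed $k$, the supremum of $P(D\ge\lambda)$ over all $N$ and all underlying distributions is shown to be asymptotic to $C\lambda^{2d-2}e^{-2\lambda^2}$ as $\lambda\to\infty$. The constant $C$ is given by a geometric extremal problem and is the same as for identically distributed samples. It is at most $2\cdot4^{d-1}/(d-1)!$, with equality if and only if $d\le4$.

## 0. Introduction.

Fix a positive integer $k$. Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^k$ with distributions $F_1,\dots,F_N$. For Borel sets $A$ put
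$$\bar F=N^{-1}\sum_iF_i,\qquad \mathcal N(A)=\#\{i:X_i\in A\},\qquad S(A)=\mathcal N(A)-N\bar F(A).\tag{0.1}$$
Writing $e_1,\dots,e_k$ for the unit vectors, we treat two cases together:

- (O) $d=k\ge2$ and $(v_1,\dots,v_d)=(e_1,\dots,e_k)$;
- (R) $d=2k$ and $(v_1,\dots,v_d)=(e_1,\dots,e_k,-e_1,\dots,-e_k)$.

Let $\ell_j(x)=v_j\cdot x$, and let $I$ be an interval in $\mathbb R^k$, that is, a product of $k$ intervals of the line. For $s\in[-\infty,\infty]^d$ define
$$Q(s)=\{x\in I:\ell_j(x)\le s_j\text{ for all }j\},\qquad D^\pm=N^{-1/2}\sup_s\pm S(Q(s)),\tag{0.2}$$
and $D=\max(D^+,D^-)$. In case (O) with $I=\mathbb R^k$, $D$ is the Kolmogorov–Smirnov statistic. In case (R) it is the normalized discrepancy over all subintervals of $I$.

For case (R), van Zuijlen (1978, Theorem 2.1) found a number $M=M(\varepsilon,k)$ such that always
$$P\big(D>M\{\bar F(I)\log(N+1)\}^{1/2}\big)\le\varepsilon.\tag{0.3}$$
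He conjectured that the logarithm is unnecessary. This now follows from symmetrization and chaining for Vapnik–Chervonenkis classes. For later inequalities in the non-i.i.d. case see van Zuijlen (1982), Alexander (1984) and, on the line, Bretagnolle (1981). We are concerned with the exact size of the tail.

More is known for i.i.d. samples. On the line, Massart (1990) proved the sharp bound $2e^{-2\lambda^2}$ for the Kolmogorov–Smirnov statistic. In $\mathbb R^k$, Kiefer (1961) obtained every exponent below 2, and Talagrand (1994) obtained the exponent 2 with nearly optimal polynomial factors and unspecified constants. For the Gaussian limit, Adler and Brown (1986) found the order $\lambda^{2k-2}e^{-2\lambda^2}$ and, for $k=2$, the least favorable distribution. Exact asymptotics for a fixed, sufficiently regular distribution appear in Hogan and Siegmund (1986), Piterbarg (1996), Chan and Lai (2006), who also treat moderate deviations, and Bai and Kalaj (2018).

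Here neither the sample size nor the distributions are held fixed. For $\frac12<a\le1$ let
$$\Pi_a(\lambda)=\sup\{P(D\ge\lambda):\ N\ge1,\ F_1,\dots,F_N,\ I\text{ with }\bar F(I)\le a\},\tag{0.4}$$
and define $\Pi_a^\pm$ in the same way from $D^\pm$. Our main result is that, for fixed $k$ and $a$,
$$\Pi_a(\lambda)\sim2\gamma(a)(8\lambda^2)^{d-1}e^{-2\lambda^2}\qquad\text{as }\lambda\to\infty.\tag{0.5}$$
The constant $\gamma(a)$, defined in (2.1), is positive and at most $(a-\frac12)^{d-1}/(d-1)!$. It equals this bound exactly when $d(2a-1)\le4a$. To our knowledge, (0.5) is new for $k\ge2$ even for i.i.d. samples.

Section 1 constructs a partition of the parameter space and derives, as a by-product, an explicit form of (0.3) without the logarithm. Section 2 studies $\gamma(a)$, and Section 3 proves (0.5). In these sections all one-dimensional marginals are assumed continuous. Section 4 removes this assumption.

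The use of cells of size $\lambda^{-2}$ follows Pickands (1969), and the role of sums of independent Brownian motions inside a cell is familiar from the papers above. To make the method uniform, we apply a normal approximation only to the increments inside a cell, after an exponential change of measure. A count of overlaps takes the place of smoothness.

Besides textbook results we need the following three theorems.

**THEOREM 0.1** (Hoeffding (1963), Krafft (1969)). *For every Borel set $A$ and $t>0$,*
$$P(\pm S(A)\ge Nt)\le\exp\{-N(2t^2+\tfrac49t^4)\}.$$

**THEOREM 0.2** (Mourtada (2023), Theorem 4.1). *Let $(G_u)$ and $(H_u)$ be centered Gaussian vectors with $E(G_u-G_{u'})^2\le E(H_u-H_{u'})^2$ for all $u,u'$. Then*
$$E\max_u\exp(G_u-\tfrac12EG_u^2)\le E\max_u\exp(H_u-\tfrac12EH_u^2).$$

**THEOREM 0.3** (see Karatzas and Shreve (1991), Section 2.8). *Let $W$ be a Brownian motion on $[0,l]$, and let $\phi_u$ be the $N(0,u)$ density. The location of the maximum, the maximum, and the maximum minus $W(l)$ have joint density*
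$$2\,\frac xu\,\phi_u(x)\,\frac y{l-u}\,\phi_{l-u}(y),\qquad 0<u<l,\quad x,y>0.$$

## 1. An exponential inequality in the case of continuous marginals.

Let $h(t)=(1+t)\log(1+t)-t$.

**THEOREM 1.1.** *If $m=N\bar F(I)>0$, then for every $x>0$,*
$$P(N^{1/2}D^\pm\ge x)\le19^d\exp\{-m\,h(x/m)\}.\tag{1.1}$$

We first describe the partition. Let $\delta>0$. The cells are indexed by the vectors $b$ of $d$ nonnegative integers with $|b|\delta<\bar F(I)$, where $|b|=\sum b_j$.

Suppose that $s_1^+,\dots,s_{j-1}^+$ have been chosen, depending only on $b_1,\dots,b_{j-1}$, and let
$$K=\{x\in I:\ell_i(x)\le s_i^+\text{ for }i<j\}.$$
Put $t_0=\infty$. Choose $t_r$ with $\bar F(K\cap\{\ell_j>t_r\})=r\delta$ when $0<r\delta<\bar F(K)$, and put $t_r=-\infty$ when $r\delta\ge\bar F(K)$. Define
$$s_j^+=t_{b_j},\qquad s_j^-=t_{b_j+1},\qquad L_j=K\cap\{s_j^-<\ell_j\le s_j^+\}.$$
The set $L_j$ depends only on $b_1,\dots,b_j$, and changing $b_j$ alone produces disjoint sets $L_j$. The cells $C_b=\prod_j(s_j^-,s_j^+]$ partition $(-\infty,\infty]^d$.

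For a given cell write
$$Q^\pm=Q(s^\pm),\qquad B_j=Q^+\cap\{\ell_j>s_j^-\},\qquad B=\textstyle\bigcup_jB_j=Q^+\setminus Q^-.$$
Then $Q^-\subset Q(s)\subset Q^+$ for $s\in C_b$, and
$$\bar F(Q^+)=\bar F(I)-|b|\delta,\qquad B_j\subset L_j,\qquad\bar F(L_j)\le\delta.\tag{1.2}$$

The next lemma uses repeated reflection, as in Orey and Pruitt (1973). Related local inequalities for i.i.d. samples are in Einmahl (1987).

**LEMMA 1.1.** *For every Borel set $A$ and real $\theta$,*
$$E\sup_se^{\theta S(Q(s)\cap A)}\le2^d\exp\{N\bar F(A)(\cosh2\theta-1)\}.$$

PROOF. Let $\varepsilon_i$ be independent random signs. Let $M_j$ be the maximum of $\theta\sum_i\varepsilon_i1_{Q(s)\cap A}(X_i)$ over $s_1,\dots,s_j$, the other coordinates being $\infty$. By symmetrization the left side is at most $Ee^{2M_d}$.

Condition on the $X_i$ and add the terms in increasing order of $\ell_j(X_i)$. Stop when the partial sum first exceeds $y$ for some $(s_1,\dots,s_{j-1})$. The rest of that sum is symmetric, so $P(M_j>y)\le2P(M_{j-1}>y)$ for all $y$. Hence
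$$Ee^{2M_d}\le2^dEe^{2M_0}\le2^d\prod_i\{1+F_i(A)(\cosh2\theta-1)\}.\qquad\square$$

PROOF OF THEOREM 1.1. Let $\theta\ne0$ and $\psi=e^{|\theta|}-1-|\theta|$. For a given cell put $Y=\sup_se^{\theta S(Q(s)\cap B)}$. We claim that
$$EY\le2^d\exp\{4\psi N\bar F(B)\}.$$
For $|\theta|\le\frac23$ this follows from Lemma 1.1, since $\cosh2\theta-1\le2\theta^2+\frac23|\theta|^3\le4\psi$. For $|\theta|>\frac23$ we have $|\theta|\le3\psi$, and the bounds $-N\bar F(B)\le S(Q(s)\cap B)\le\mathcal N(B)$ give $EY\le\exp\{(\psi+|\theta|)N\bar F(B)\}$.

Given the indicators $1_B(X_i)$, the variables $Y$ and $e^{\theta S(Q^-)}$ are independent. Their conditional means are monotone in these indicators, in opposite directions. Also $Ee^{\theta S(Q^-)}\le\exp\{\psi N\bar F(Q^-)\}$. Harris's inequality and (1.2) therefore give
$$E\sup_{s\in C_b}e^{\theta S(Q(s))}\le Ee^{\theta S(Q^-)}\,EY\le2^de^{\psi m}z^{|b|-3d},\qquad z=e^{-\psi N\delta}.$$
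Choose $\delta$ so that $z=\frac34$. The sum over $b$ is then at most $(512/27)^de^{\psi m}$. Markov's inequality with $\theta=\pm\log(1+x/m)$ yields (1.1). $\square$

**COROLLARY 1.1.** *Inequality (0.3) holds without the factor $\log(N+1)$.*

PROOF. If $m\ge1$, use (1.1) and $m\,h(Mm^{-1/2})\ge h(M)$. If $m<1$, use $N^{1/2}D\le\max(\mathcal N(I),m)$ and Markov's inequality. $\square$

## 2. Properties of a geometric constant.

Let $Y_1,\dots,Y_d$ be i.i.d. with a distribution $F$ having continuous marginals, and put $s_j=\ell_j(Y_j)$. Call the tuple *proper* if every $Y_j$ belongs to $Q(s)$. The set $Q(s)$ then has one of the points on each of its $d$ movable faces. Define a measure $\nu$ on the line by
$$\nu(J)=P\big(\text{the tuple is proper and }F(Q(s))\in J\big),$$
and let
$$\gamma(a)=\lim_{w\downarrow0}\ \sup\frac{\nu(J)}{|J|}.\tag{2.1}$$
The supremum is over all such $F$, all $I$ with $F(I)\le a$, and all nonempty open intervals $J\subset(\frac12-w,\frac12+w)$. The limit exists by monotonicity.

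**THEOREM 2.1.** *For $\frac12<a\le1$,*
$$0<\gamma(a)\le\frac{(a-\frac12)^{d-1}}{(d-1)!}.\tag{2.2}$$
*Equality holds on the right if and only if $d(2a-1)\le4a$. Moreover, $\gamma(1)\ge d^{-d}$.*

The upper bound is a continuous relative of Clarkson's (1993) bound on the number of local minima in an arrangement.

PROOF. Put $c=a-\frac12$, $H_j=I\cap\{\ell_j>s_j\}$, and
$$y_j=F(H_j),\qquad u_j=F\big(H_j\setminus\textstyle\bigcup_{i<j}H_i\big).$$
Then $F(Q(s))=F(I)-\sum u_j$.

*Upper bound.* Given $Y_1,\dots,Y_{j-1}$, properness requires $Y_j\in I\setminus\bigcup_{i<j}H_i$. On that event $u_j$ has density at most 1, by the probability integral transformation. Thus
$$\text{on the event of properness, }(u_1,\dots,u_d)\text{ has density at most }1.\tag{2.3}$$
This remains true for every ordering of the directions. It follows that $\nu$ has density at most $(F(I)-p)_+^{d-1}/(d-1)!$ at $p$, which gives the upper bound.

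*Lower bounds.* Take $I=[-1,1]^k$. Spread mass $a/d$ uniformly over each side of the closed polygon $v_1v_2\cdots v_dv_1$, and put the remaining mass, with continuous marginals, outside $I$. Any marginal atoms at 0 can be spread out by the transformation of Section 4, which does not affect the following computation.

On the event that each $Y_j$ lies on a side ending at $v_j$, the vector $(y_j)$ has density 1 on $(0,2a/d)^d$. The half-space $\{\ell_j\ge s_j\}$ cuts mass $y_j/2$ from each of the two sides at $v_j$. These arcs are disjoint if
$$y_j+y_{j+1}<2a/d\quad\text{for all }j\pmod d.\tag{2.4}$$
The tuple is then proper, and $F(Q(s))=a-\sum y_j$.

If $c\le2a/d$, which means $d(2a-1)\le4a$, then (2.4) holds whenever $\sum y_j<c$. Taking $J=(\frac12,\frac12+w)$ gives equality in (2.2).

In general, (2.4) holds on the cube $(0,a/d)^d$. The image of Lebesgue measure on this cube under $y\mapsto\sum y_j$ has a continuous density, positive on $(0,a)$ and largest at $a/2$. Hence $\gamma(a)>0$ and $\gamma(1)\ge d^{-d}$.

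*Necessity of the condition.* Suppose that equality holds. Take a sequence of triples $(F,I,J)$ with $J$ shrinking to $\frac12$ and $\nu(J)/|J|\to c^{d-1}/(d-1)!$. By (2.3), $F(I)\to a$, and the slab $\{u\ge0:F(I)-\sum u_j\in J\}$ has volume $(1+o(1))\nu(J)$.

Condition on the event defining $\nu(J)$. By (2.3), the law of $u$ is within $o(1)$ in total variation of the uniform law on the slab. It therefore converges weakly to the uniform law on $\{u\ge0:\sum u_j=c\}$. In particular $Eu_j\to c/d$.

Since $y_1=u_1$ and any direction may be placed first, also $Ey_j\to c/d$. For $i<j$ we have $0\le F(H_i\cap H_j)\le y_j-u_j$, so $F(H_i\cap H_j)\to0$ in probability.

Fix $0<\varepsilon<c/2$. For each pair $i<j$, the event $\min(u_i,u_j)>c/2-\varepsilon$ has probability bounded away from zero. So eventually some tuple has $y_i,y_j>c/2-\varepsilon$ and $F(H_i\cap H_j)<\varepsilon$. For each $j$ choose a set of the form $I\cap\{\ell_j>t\}$ with mass $c/2-\varepsilon$. By nesting, these $d$ sets have pairwise intersections of mass less than $\varepsilon$. Bonferroni's inequality gives
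$$d(c/2-\varepsilon)-\tbinom d2\varepsilon\le a.$$
Letting $\varepsilon\downarrow0$ yields $dc\le2a$. $\square$

## 3. The worst-case tail in the case of continuous marginals.

We now come to the main theorem.

**THEOREM 3.1.** *Fix $k$, one of the cases (O) and (R), and $a\in(\frac12,1]$. As $\lambda\to\infty$,*
$$\Pi_a^\pm(\lambda)\sim\gamma(a)(8\lambda^2)^{d-1}e^{-2\lambda^2},\qquad\Pi_a(\lambda)\sim2\gamma(a)(8\lambda^2)^{d-1}e^{-2\lambda^2}.\tag{3.1}$$
*The same relations hold if the suprema are restricted to i.i.d. samples.*

Three lemmas precede the proof. In the first two we fix $T>0$, assume $N>\lambda^3$, and use the cells of Section 1 with
$$\delta=\frac T{8\lambda^2},\qquad T_j=8\lambda^2\bar F(B_j)\le T.$$
The symbols $o$ and $O$ refer to $\lambda\to\infty$. They may depend on $d$ and $T$, but are uniform in $N$, the $F_i$, $I$ and $b$.

Put $\theta=\pm4\lambda N^{-1/2}$, with the sign of the tail under study, and let $\eta=e^\theta-1$ and $\rho=e^{-2|\theta|}$. Then $\theta\to0$ and $\rho\to1$.

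The function $\Lambda(p)=\log(1+\eta p)-\theta p$ has its maximum on $[0,1]$ at $p_\theta=\theta^{-1}-\eta^{-1}$, which tends to $\frac12$. We have
$$\tfrac12\rho\theta^2p(1-p)\le\Lambda(p)\le\tfrac18\theta^2-\tfrac12\rho\theta^2(p-p_\theta)^2.\tag{3.2}$$
The left inequality follows by Taylor's formula in $\theta$, since $\partial^2\Lambda/\partial\theta^2\ge e^{-|\theta|}p(1-p)$. The right one follows from Hoeffding's bound $\Lambda\le\theta^2/8$ and $\Lambda''(p)=-\eta^2/(1+\eta p)^2\le-\rho\theta^2$.

Define the likelihood ratios
$$Z(A)=\exp\Big\{\theta S(A)-\sum_i\Lambda(F_i(A))\Big\}=\prod_i\frac{e^{\theta1_A(X_i)}}{1+\eta F_i(A)}.$$
For a given cell let
$$d\tilde P=Z(Q^-)\,dP,\qquad R=\sup_{s\in C_b}Z(Q(s))/Z(Q^-).$$
Under $\tilde P$ the $X_i$ are independent, with distributions $\tilde F_i$ satisfying $e^{-|\theta|}F_i\le\tilde F_i\le e^{|\theta|}F_i$. Finally, let $U(t)=t+(2t)^{1/2}+2$.

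**LEMMA 3.1.** *We have $\tilde ER^2=O(1)$ and $\tilde ER\le\prod_jU(T_j)+o(1)$.*

PROOF. Put $\tilde S=\mathcal N-\sum\tilde F_i$ and $\mu=\theta^2\sum\tilde F_i$, and let $V(A)$ be the $\tilde P$-variance of $\theta\tilde S(A)$. Then $V(A)\le\mu(A)$, and $\mu(B_j)\le2e^{|\theta|}T_j\le3T$ for large $\lambda$. For $A\subset B$, direct computation and (3.2) give
$$\log\frac{Z(Q^-\cup A)}{Z(Q^-)}=\theta\tilde S(A)-\sum_i\Lambda(\tilde F_i(A))\le\theta\tilde S(A)-\tfrac12V(A)+o(1).\tag{3.3}$$
By Lemma 1.1, for fixed $r>0$ and large $\lambda$,
$$\tilde E\sup_se^{r\theta\tilde S(Q(s)\cap A)}\le2^de^{3r^2\mu(A)}.\tag{3.4}$$
Taking $r=2$ and $A=B$ proves the first assertion.

For the second, it suffices to consider a sequence along which $T_j\to t_j$ and $\tilde ER$ converges, and to bound the limit by $\prod U(t_j)$.

Fix an integer $M\ge4$. Split the $j$th side of the cell into $M$ pieces that divide $B_j$ into parts of equal $\mu$-mass. Let $s^u$, $u\in\{0,\dots,M\}^d$, be the resulting grid, and put $A_u=Q(s^u)\cap B$. Then
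$$\mu(A_u\triangle A_{u'})\le\sum_j|u_j-u_j'|\,\mu(B_j)/M.\tag{3.5}$$
Each $Q(s)\cap B$ with $s\in C_b$ lies between some $A_u$ and $A_{u+\mathbf 1}$. The set $B^u=A_{u+\mathbf 1}\setminus A_u$ has $\mu$-mass at most $3dT/M$, and $|V(A)-V(A')|\le\mu(A\triangle A')$. So (3.3) gives $R\le e^{2dT/M+o(1)}R_1R_2$, where
$$R_1=\max_ue^{\theta\tilde S(A_u)-V(A_u)/2},\qquad R_2=\max_u\sup_se^{\theta\tilde S(Q(s)\cap B^u)}.$$
Let $r=M^{1/2}$ and $q=r/(r-1)$. By (3.4), $\tilde ER_2^r\le(2M)^de^{9dT}$.

The summands of the vector $(\theta\tilde S(A_u))_u$ are independent, with coordinates bounded by $|\theta|\to0$. Along a subsequence its covariance matrix converges, and the vector tends in law to a centered Gaussian vector $G$. We have $EG_u^2\le2dT$ and, by (3.5),
$$E(G_u-G_{u'})^2\le\sum_j2t_j|u_j-u_j'|/M.$$
By (3.4), $R_1^q$ is uniformly integrable. Apply Theorem 0.2 to $qG_u$ and $\sum_jW_j(2q^2t_ju_j/M)$, where the $W_j$ are independent Brownian motions. This gives
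$$\lim\tilde ER_1^q\le e^{q(q-1)dT}\prod_jE\max_{\tau\le2q^2t_j}e^{W(\tau)-\tau/2}.$$
For $y>0$, the reflection formula for Brownian motion with drift reads
$$P\Big(\max_{\tau\le2t}(W(\tau)-\tfrac\tau2)>y\Big)=P(W(2t)-t>y)+e^{-y}P(W(2t)+t>y).$$
Consequently
$$E\max_{\tau\le2t}e^{W(\tau)-\tau/2}=1+E(e^{W(2t)-t}-1)_++E(W(2t)+t)_+\le U(t).$$
Hölder's inequality now yields
$$\lim\tilde ER\le e^{2dT/M+(q-1)dT}\{(2M)^de^{9dT}\}^{1/r}\prod_jU(q^2t_j)^{1/q}.$$
Let $M\to\infty$. $\square$

For each cell define
$$\Delta_b=\inf_{s\in C_b}N^{-1}\sum_i\{F_i(Q(s))-p_\theta\}^2,\qquad\varphi_b=\exp(-8\rho\lambda^2\Delta_b).$$

**LEMMA 3.2.** *We have*
$$P\Big(\sup_{s\in C_b}\pm S(Q(s))\ge\lambda N^{1/2}\Big)\le e^{-2\lambda^2}\Big\{\frac{\varphi_b\big(\prod_jU(T_j)+o(1)\big)}{(8\pi)^{1/2}\lambda}+O(e^{-\lambda})\Big\}.\tag{3.6}$$

PROOF. By (3.2), the event implies $Z(Q^-)R\ge y$, where $y=e^{2\lambda^2}/\varphi_b$.

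Let $\mathcal G$ be the $\sigma$-field recording which $X_i$ lie in $B$, and their positions. Then $R$ is $\mathcal G$-measurable. Let $\kappa$ be the largest atom of the conditional $\tilde P$-law of $\mathcal N(Q^-)$ given $\mathcal G$. The values of $Z(Q^-)$ lie in a geometric progression with ratio $e^{|\theta|}$. So the probability in (3.6) is at most
$$\tilde E\big[Z(Q^-)^{-1};\,Z(Q^-)\ge y/R\big]\le y^{-1}\tilde E\Big[R\min\Big(1,\frac\kappa{1-e^{-|\theta|}}\Big)\Big].\tag{3.7}$$
If $\Delta_b>1/\lambda$, then $\varphi_b\le e^{-\lambda}$ for large $\lambda$, and (3.6) follows from Lemma 3.1.

Otherwise there is an $s\in C_b$ for which the numbers $p_i=F_i(Q(s))$ satisfy $\sum p_i(1-p_i)=(1-o(1))N/4$. Given $\mathcal G$, the count $\mathcal N(Q^-)$ is a sum of independent Bernoulli variables, one for each $X_i\notin B$. The variance of the $i$th is at least
$$\tilde F_i(Q^-)\{1-\tilde F_i(Q^+)\}\ge\rho\{p_i(1-p_i)-F_i(B)\}.$$
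On $\{\mathcal N(B)\le N/\lambda\}$, the total conditional variance $\sigma^2$ is therefore at least $(1-o(1))N/4$. By Fourier inversion,
$$\kappa\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\sigma^2(1-\cos t)}dt\le(1+o(1))\Big(\frac2{\pi N}\Big)^{1/2}.$$
On this event the minimum in (3.7) is thus at most $(1+o(1))/((8\pi)^{1/2}\lambda)$.

Finally, $\tilde E\mathcal N(B)=O(N/\lambda^2)$ and $N>\lambda^3$. Hence, for large $\lambda$,
$$\tilde P(\mathcal N(B)>N/\lambda)\le\exp\{-N/\lambda+(e-1)\tilde E\mathcal N(B)\}\le e^{-\lambda^2/2}.$$
The Cauchy–Schwarz inequality and Lemma 3.1 complete the proof. $\square$

The third lemma serves for the lower bound. Let $\mathbb B$ be the Brownian bridge of a distribution $F$, with covariance $F(A\cap A')-F(A)F(A')$. A *cube* is a family of sets
$$A_0\cup A_1(u_1)\cup\dots\cup A_d(u_d),\qquad u\in[0,l]^d,$$
with the following properties. The sets $A_0,A_1(l),\dots,A_d(l)$ are disjoint, $A_j(u)$ increases with $u$ and has mass $u$, and $\alpha=F(A_0)$ satisfies $0<\alpha<1-dl$. The *profile* of the cube is the continuous density of the image of Lebesgue measure on $[0,l]^d$ under $u\mapsto\alpha+\sum u_j$.

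**LEMMA 3.3.** *If $M$ is the maximum of $\mathbb B$ over a fixed cube with profile $f$, then*
$$P(M>\lambda)\ge\{f(\tfrac12)-o(1)\}(8\lambda^2)^{d-1}e^{-2\lambda^2}.$$

PROOF. Let $\alpha'=1-\alpha-dl$. Take independent $\xi\sim N(0,\alpha)$, $\xi'\sim N(0,\alpha')$ and Brownian motions $W_j$ on $[0,l]$. Then $M$ has the law of $M'=\xi+\sum\max W_j$ given that $\Sigma=\xi+\xi'+\sum W_j(l)$ is zero.

The pair $(M',M'-\Sigma)$ has a continuous density, because it contains the independent summand $(\xi,-\xi')$. By Theorem 0.3, the density of $M$ is
$$(2\pi)^{1/2}2^d\int_{[0,l]^d}g_{\alpha,u}(x)\,g_{\alpha',l\mathbf 1-u}(x)\,du.\tag{3.8}$$
Here, with $p=\alpha+\sum u_j$ and further independent variables $\xi_j\sim N(0,u_j)$,
$$g_{\alpha,u}(x)=\phi_p(x)\,E\Big[\prod_j(\xi_j/u_j)_+\ \Big|\ \xi+\sum_j\xi_j=x\Big].$$
Under this conditioning, $\xi_j/u_j$ equals $x/p$ plus a Gaussian error whose law does not depend on $x$. Hence $g_{\alpha,u}(x)\sim(x/p)^d\phi_p(x)$ as $x\to\infty$, uniformly on $[\varepsilon,l-\varepsilon]^d$.

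Let $f_\varepsilon$ be the profile of this smaller cube. Then (3.8) is at least
$$(1-o(1))(2\pi)^{1/2}\int\Big(\frac{2x^2}{p(1-p)}\Big)^d\phi_p(x)\phi_{1-p}(x)f_\varepsilon(p)\,dp.$$
By Laplace's method at $p=\frac12$, this equals $\{f_\varepsilon(\frac12)+o(1)\}\,4x(8x^2)^{d-1}e^{-2x^2}$. Integrate over $x>\lambda$ and let $\varepsilon\downarrow0$. $\square$

PROOF OF THEOREM 3.1. Write $\gamma=\gamma(a)$.

*Upper bound for $N\le\lambda^3$.* Since $D\le N^{1/2}$, we may assume $N\ge\lambda^2$. Take $\delta=1/N$, so that there are at most $N^d$ cells. On each cell, $\pm S(Q(s))\le\pm S(Q^\pm)+d$. Theorem 0.1 with $Nt=\lambda N^{1/2}-d$ gives, for $\lambda^2\ge2d$,
$$P(D^\pm\ge\lambda)\le\lambda^{3d}\exp(4d-2\lambda^2-\lambda/36).$$
This is negligible in (3.1).

*Upper bound for $N>\lambda^3$.* We sum (3.6) over the cells. Let
$$\varphi(p)=\exp\{-8\rho\lambda^2(|p-p_\theta|-d\delta)_+^2\},\qquad\|\varphi\|=\int_{\mathbb R}\varphi\sim(\pi/8)^{1/2}\lambda^{-1}.$$
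By Jensen's inequality and (1.2),
$$\varphi_b\le\varphi(\bar F(Q(s)))\qquad\text{for every }s\in C_b.\tag{3.9}$$
Taking $s=s^+$, summing first over $b_d$, and using the unimodality of $\varphi$, we get
$$\sum_b\varphi_b\le(1+\delta^{-1})^{d-1}(1+\|\varphi\|/\delta)=(1+o(1))\|\varphi\|\delta^{-d}.\tag{3.10}$$

Next we show that the overlaps of the $B_j$ are negligible in total. With $E_j=B_j\setminus\bigcup_{i\ne j}B_i$,
$$\prod_j\bar F(B_j)\le\prod_j\bar F(E_j)+2\delta^{d-1}\sum_{i<j}\bar F(L_i\cap L_j).\tag{3.11}$$
If $i<j$ and only $b_j$ varies, $L_i$ is fixed and the sets $L_j$ are disjoint. Thus
$$\sum_b\bar F(L_i\cap L_j)\le\delta(1+\delta^{-1})^{d-1}.$$
The last term of (3.11), summed over $b$, is therefore $O(\delta)=o(\|\varphi\|)$.

Let $\nu$ be the measure of Section 2 for $\bar F$ and $I$. If $Y_j\in E_j$ for every $j$, the tuple is proper and its parameter $s$ lies in $C_b$. The cells are disjoint, so (3.9) gives
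$$\sum_b\varphi_b\prod_j\bar F(E_j)\le\int\varphi\,d\nu=\int_0^1\nu\{\varphi>t\}\,dt\le(\gamma+o(1))\|\varphi\|.\tag{3.12}$$
In the last step, the values $t<e^{-\lambda}$ contribute at most $e^{-\lambda}$. For the other $t$, the sets $\{\varphi>t\}$ are open intervals shrinking uniformly to $\frac12$, and (2.1) applies.

Since $T_j\le T$, we have $\prod U(T_j)\le\prod T_j+U(T)^d-T^d$. Together with (3.10)–(3.12), this yields
$$\sum_b\varphi_b\Big(\prod_jU(T_j)+o(1)\Big)\le(8\lambda^2)^d\|\varphi\|\{\gamma+(U(T)/T)^d-1+o(1)\}.$$
There are $O(\lambda^{2d})$ cells, and $\|\varphi\|/((8\pi)^{1/2}\lambda)\sim(8\lambda^2)^{-1}$. Hence, combining the two ranges of $N$,
$$\limsup_{\lambda\to\infty}\frac{\Pi_a^\pm(\lambda)}{(8\lambda^2)^{d-1}e^{-2\lambda^2}}\le\gamma+(U(T)/T)^d-1.$$
Let $T\to\infty$. The two-sided bound follows from $\Pi_a\le\Pi_a^++\Pi_a^-$.

*Lower bound.* We construct a distribution for which the sets $Q(s)$ include finitely many cubes whose profiles at $\frac12$ add up to nearly $\gamma$.

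Fix a small $w>0$. Choose $F$, $I$ and $J\subset(\frac12-w,\frac12+w)$ as in (2.1), with $\nu(J)>(\gamma-w)|J|$. Let $z$ be a vector of coordinatewise medians of the restriction of $F$ to $I$.

Call a tuple *good* if it is proper, $F(Q(s))\in J$, and $\ell_j(z)<s_j$ for all $j$. If $s_j\le\ell_j(z)$ and direction $j$ is placed first, then $u_1\ge F(I)/2$. By (2.3), such tuples contribute at most $(F(I)/2-p)_+^{d-1}\le w$ to the density of $\nu$ at $p\in J$. So a tuple is good with probability greater than $\gamma'|J|$, where $\gamma'=\gamma-(d+1)w$.

Let $J'$ be the interval concentric with $J$ of length $(1+w)|J|$. Sample $n$ points from $F$. By the strong law for $U$-statistics and the Glivenko–Cantelli theorem, for large $n$ there is a realization with these properties:

1. In each coordinate, the points and $z$ have distinct values.
2. At most $(a+w)n$ points lie in $I$.
3. More than $\gamma'|J|n^d$ ordered tuples of distinct points are good.
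4. If the set $Q(s)$ of such a tuple contains $r+d$ points, then $[r/n,(r+d)/n]\subset J'$.

For each good tuple take the continuous density of $r/n+\sum u_j$ under Lebesgue measure on $[0,1/n]^d$, and let $f$ be the sum of these densities. By properties 3 and 4, there is a $p^*$ with
$$|p^*-\tfrac12|\le2w,\qquad f(p^*)\ge\gamma'/(1+w).$$
Put
$$\tau=\frac{a-\frac12}{a-\frac12+4w},\qquad\beta=\tfrac12-\tau p^*.$$
Then $\beta>0$ and $\beta+\tau(a+w)<a$.

Replace each sample point in $I$ by a segment in direction $(1,\dots,1)$ carrying uniform mass $\tau/n$. Replace $z$ by such a segment of mass $\beta$. Make the segments so short that their projections on each axis are disjoint. Let $I^*$ be a bounded interval containing them, and put the remaining mass on a similar segment outside $I^*$. This defines a distribution $F^*$ with continuous marginals and $F^*(I^*)<a$. From now on the sets $Q(s)$ are formed in $I^*$, and $\mathbb B$ is the bridge of $F^*$.

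For a good tuple, let the $j$th face of $Q(s)$ move through the segment of the $j$th point. Up to null sets this gives a cube with $l=\tau/n$ and $\alpha=\beta+\tau r/n$. The profiles of these cubes at $\frac12$ add up to $\tau^{d-1}f(p^*)$.

Shrink each parameter set to $[\varepsilon,l-\varepsilon]^d$. A good tuple is determined by its set of points, since its $j$th point maximizes $\ell_j$ among them. So if $A$ and $A'$ belong to different cubes, some segment is cut by one of them and not by the other, and $F^*(A\triangle A')\ge\varepsilon$. It follows that
$$\operatorname{Var}\{\mathbb B(A)+\mathbb B(A')\}\le\int(1_A+1_{A'}-1)^2\,dF^*\le1-\varepsilon.$$
For any two sets in the cubes, we also have $\operatorname{Var}\{\mathbb B(A)-\mathbb B(A')\}\le F^*(I^*)<1$.

Consider the events that $\mathbb B$, or $-\mathbb B$, exceeds $\lambda$ on a given cube. By Borell's inequality for bounded Gaussian processes, any two of these events intersect with probability $O(e^{-c'\lambda^2})$ for some $c'>2$. Bonferroni's inequality and Lemma 3.3 thus bound the probability of their union from below, for either sign or for both together.

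Laying the segments end to end, we see from Donsker's theorem that the empirical process of an i.i.d. sample from $F^*$ converges on these cubes to $\mathbb B$. Let $N\to\infty$ for each fixed $\lambda$, then let $\lambda\to\infty$ and $\varepsilon\downarrow0$. We obtain
$$\liminf_{\lambda\to\infty}\frac{\Pi_a^\pm(\lambda)}{(8\lambda^2)^{d-1}e^{-2\lambda^2}}\ge\frac{\tau^{d-1}\gamma'}{1+w},$$
and twice this bound for $\Pi_a$. The right side tends to $\gamma$ as $w\downarrow0$. Only i.i.d. samples were used, so the last assertion also follows. $\square$

## 4. Discontinuous marginals.

Ties do not alter these results.

**THEOREM 4.1.** *Theorem 1.1, Corollary 1.1 and Theorem 3.1 hold for arbitrary distributions $F_1,\dots,F_N$.*

PROOF. Van Zuijlen (1978, (3.5)–(3.10)) spreads each marginal atom over an interval, preserving strict inequalities between coordinates. This produces independent vectors $X_i'$ with continuous marginals, and increasing functions $f_j,g_j$, such that for all $t$
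$$X_{ij}\le t\iff X_{ij}'\le f_j(t),\qquad X_{ij}<t\iff X_{ij}'<g_j(t).$$
Thus $I$ corresponds to an interval $I'$ of the same averaged mass. Each $Q(s)$ corresponds to a set of the same type in $I'$, with the same count and the same averaged mass. Passing to the $X_i'$ can therefore only increase $D^\pm$, and all upper bounds carry over. The lower bounds are unaffected by enlarging the class of distributions. $\square$

**COROLLARY 4.1.** *As $\lambda\to\infty$, uniformly over all $N$, $I$ and $F_1,\dots,F_N$,*
$$P(D\ge\lambda)\le(2+o(1))\frac{(4\lambda^2)^{d-1}}{(d-1)!}\,e^{-2\lambda^2}.$$
*The factor 2 is best possible if and only if $d\le4$. For every $d$, the least $M$ for which $P(D>M)\le\varepsilon$ always holds satisfies*
$$2M^2=\log\frac1\varepsilon+(d-1)\log\Big(4\log\frac1\varepsilon\Big)+\log(2\gamma(1))+o(1)\qquad\text{as }\varepsilon\downarrow0.$$

PROOF. Take $a=1$ in Theorems 2.1, 3.1 and 4.1, and invert (3.1). $\square$

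REMARK 4.1. For the Kolmogorov–Smirnov statistic in dimensions 2, 3 and 4, the worst-case tail is asymptotic to $e^{-2\lambda^2}$ times $8\lambda^2$, $16\lambda^4$ and $\frac{64}3\lambda^6$, respectively. For the statistic in (0.3) with $k=1$ and $k=2$, the factors are $8\lambda^2$ and $\frac{64}3\lambda^6$. For $d\ge5$ the constant is explicit when $\frac12<a\le d/(2d-4)$.

REMARK 4.2. We have no closed form for $\gamma(a)$ when $d(2a-1)>4a$, and the proof gives no rate of convergence in (3.1). The exact asymptotics for $a\le\frac12$ are not determined here.
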